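# Approximation schemes for head-dependent hydropower cascades and nonconvex planar flows

Claude

*Autonomous unpublished manuscript*

**Abstract.** The output of a hydroelectric plant is a product of flow and head, which makes release scheduling nonconvex. Local methods such as continuation do not bound the loss against the global optimum, and the known global methods take exponential time in the worst case. This paper shows that exponential time is avoidable for reservoirs in series. For any number of reservoirs and time steps, and arbitrary bounds on releases and volumes, a deterministic algorithm finds an exactly feasible schedule worth at least $1-\varepsilon$ times the global optimum in quasi-polynomial time. The result extends to flows with nonnegative nonconvex profits in any planar network. Polynomial time suffices when the release ranges are comparable and some schedule keeps a margin from its bounds. Exact optimization is strongly NP-hard even for identical prismatic reservoirs, and one additional reservoir on a tributary makes the problem APX-hard.

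## 1 Introduction

Release scheduling for a chain of hydroelectric reservoirs is a long-standing application of mathematical programming [17, 23]. An operator asks four things of a scheduling method: (I) that the bounds on releases and volumes hold exactly, (II) that the answer is reproducible, (III) that it is close to the best possible, and (IV) that the effort does not explode with the number of reservoirs and time steps. For a linear model all four are available. The obstacle is the generation equation

$$P=g\rho\,\eta(Q,H_u,H_d)\,Q\,(H_u-H_d),\tag{1}$$

in which $g\rho$ is the specific weight of water, $\eta$ the efficiency, $Q$ the turbine flow, and $H_u,H_d$ the levels above and below the plant.

Baayen, Rauw and Piovesan [6] aim at (I), (II) and (IV). They deform a fixed-head model into Equation (1) and follow the solution to a local optimum. A companion paper [5] pursues global optimality by the same route for the shallow water equations. For hydropower, (III) is left open.

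Methods that aim at (III) give up (IV). Dynamic programming is exponential in the number of reservoirs [17]. Piecewise linearization [9] and spatial branch and bound [18] have exponential worst cases. The linear programs of Bienstock and Muñoz [8] are exponential in the treewidth, which here grows with the smaller of the number of reservoirs and the number of time steps. For the related problem of concave-cost flow on a grid, Ahmed, He, Li and Nemhauser [2] give exact algorithms for special cases with a constant number of rows, and prove NP-hardness beyond them. Hardness is also known for hydropower models with on/off decisions [22].

This work shows how far the four requirements can be met together. Let $N$ be the size of the grid of reservoirs and time steps.

- Every cascade can be optimized to within a factor $1-\varepsilon$, deterministically and with exact feasibility, in time $(N\kappa/\varepsilon)^{O(\log^3N/\varepsilon)}$ (Theorem 1). Here $\kappa$ measures the sensitivity of the generation function, and $\kappa=2$ for the example in [6]. With discrete releases, the revenues may be arbitrary nonnegative tables.
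- Under an operating margin and comparable release ranges, the time is polynomial for fixed $\varepsilon$, although the reservoirs may differ greatly in size (Theorem 2).
- Unless P = NP, the loss $\varepsilon$ cannot be removed in polynomial time. With a single reservoir on a tributary, even some constant accuracy is NP-hard to reach (Theorem 3).

To our knowledge, these are the first approximation schemes for the head-dependent problem in which both dimensions are unbounded.

The main difficulty lies in the hard bounds. Baker's method [7] solves pieces of a planar problem independently and gives up the revenue between them. Here the pieces must agree exactly on the water they exchange. The extension of Baker's method to maximization with hard constraints by Mezei, Wrochna and Živný [20] needs a value that can replace any other without harming feasibility, and mass balance offers no such value. We show instead that any schedule can be changed, at a small loss, so that its bounds are *active* along a balanced separator of the grid. The separator may be long, but a few numbers determine all flows across it.

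To find the separator we use the Voronoi diagram of a random sample. This device comes from packing and covering problems, where it was developed by Adamaszek and Wiese [1], Har-Peled [14], Marx and Pilipczuk [19], and Pilipczuk, van Leeuwen and Wiese [21]. The last of these is the closest earlier work. There, objects that meet the separator are discarded or paid for twice, which cannot be done with water. The new step is to use the unknown schedule as the additive weights of a directed Voronoi diagram. The sampling bound then also limits the change needed to make the separator active.

## 2 Planar programming with difference constraints

Let $G$ be a connected simple planar graph with vertex set $W$, where $N=|W|\ge4$, and let $o\in W$. Each edge $\{a,b\}$ gives two arcs, with rational lengths $\ell(a,b)$ and $\ell(b,a)$ of either sign.

**Definition 1.** A *planar program* is a problem of the form

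$$\max_{x\in K}\ F(x)=\sum_\tau f_\tau(x),\qquad K=\{x\in\mathbb R^W:\ x_o=0,\ x_b-x_a\le\ell(a,b)\text{ for all arcs }(a,b)\},$$

where each *term* $f_\tau$ depends only on the coordinates in a nonempty set $S_\tau\subseteq W$, its *scope*. In an *integer* planar program, the lengths are integers of absolute value at most $U$, where $U\ge1$, and $x$ must be integral.

**Definition 2.** A nonnegative function $f$ on a convex set is *$\kappa$-regular* if

$$f((1-\theta)x+\theta y)\ge(1-\kappa\theta)f(x)$$

for all $x,y$ in the set and all $\theta\in[0,1]$.

Running times are stated up to a factor polynomial in the length of the input. Terms are assumed to be computable in polynomial time at rational points.

If $K\ne\emptyset$, no cycle has negative length, and we write $d(a,b)$ for the distance from $a$ to $b$. The following facts are standard.

**Lemma 1.** *Let $K\neq\emptyset$.*

*(a) Every $x\in K$ satisfies $x_b-x_a\le d(a,b)$. If equality holds, then $x_w=x_a+d(a,w)$ for every $w$ on a shortest path from $a$ to $b$.*

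*(b) For every vertex $b$ and constant $c$, the vector $w\mapsto c-d(w,b)$ satisfies all arc inequalities. So does the pointwise maximum of finitely many vectors that satisfy them.*

*(c) Values $\hat x$ on a nonempty set $A\subseteq W$ with $\hat x_b-\hat x_a\le d(a,b)$ for all $a,b\in A$ extend to a vector that satisfies all arc inequalities.*

*Proof.* For (a), add the inequalities along the path. If the sum is tight, so is each of them. The first claim of (b) is the triangle inequality. For the second, given an arc $(a,b)$, use the vector that attains the maximum at $b$. For (c), take $x_w=\max_{b\in A}(\hat x_b-d(w,b))$. ∎

## 3 Hydroelectric generation

Number the reservoirs $i=1,\dots,n$ in the direction of flow, and the time steps $j=1,\dots,T$. Taking the step length as the unit of time, the mass balance reads

$$V_{i,j}=V_{i,j-1}+I_{i,j}+Q_{i-1,j}-Q_{i,j},\qquad Q_{0,j}=0,\tag{2}$$

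with given initial volumes $V_{i,0}$ and inflows $I_{i,j}$. Releases and volumes have finite rational bounds

$$0\le Q^-_{i,j}\le Q_{i,j}\le Q^+_{i,j},\qquad V^-_{i,j}\le V_{i,j}\le V^+_{i,j}.\tag{3}$$

The bounds may vary in time and may coincide, so they can express outages, rule curves and terminal conditions. The *cascade problem* is to maximize

$$\sum_{i,j}f_{i,j}(Q_{i,j},V_{i,j},V_{i+1,j})\tag{4}$$

subject to (2) and (3). Each revenue $f_{i,j}$ is nonnegative and $\kappa$-regular on the box given by (3). For $i=n$ its last argument is absent.

The case of interest is a price $p_j\ge0$ times Equation (1), with $H_u=\Gamma_i(V_{i,j})$ and $H_d=\Gamma_{i+1}(V_{i+1,j})$. Here $\Gamma_i$ is the volume-level relation, and $\Gamma_{n+1}$ is a constant tailwater level. Three observations, each immediate from Definition 2, show that regularity is a mild requirement.

- Nonnegative concave functions are 1-regular.
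- The product of a $\kappa_1$-regular and a $\kappa_2$-regular function is $(\kappa_1+\kappa_2)$-regular. Their minimum is $\max(\kappa_1,\kappa_2)$-regular.
- Suppose that $\phi\ge\phi_0>0$, and that $\phi$ is $\omega$-Lipschitz in the maximum norm once each variable is scaled to unit range. Then $\phi$ is $(\omega/\phi_0)$-regular.

Thus constant efficiency, affine $\Gamma_i$ and nonnegative heads give $\kappa=2$. Any Lipschitz efficiency and level curves are admissible, provided that efficiency and head stay positive. A spillway is modelled by the turbine flow $\min(Q,Q_{\max})$, and a generator limit by the output $\min(P,P_{\max})$. Hard constraints on $P$ itself are not covered. In the example of [6] they are redundant.

To obtain a planar program, introduce the cumulative releases

$$x_{i,j}=\sum_{t=1}^{j}Q_{i,t},\qquad 0\le i\le n,\quad 0\le j\le T.$$

Equation (2) becomes

$$Q_{i,j}=x_{i,j}-x_{i,j-1},\qquad V_{i,j}=V_{i,0}+\sum_{t=1}^{j}I_{i,t}+x_{i-1,j}-x_{i,j}.\tag{5}$$

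Each bound in (3) is now an arc inequality on the grid with $N=(n+1)(T+1)$ vertices. We take $o=(0,0)$ and give length zero to all arcs within row $0$ and within column $0$. The scope of $f_{i,j}$ consists of $(i,j)$ and its neighbours $(i,j-1)$, $(i-1,j)$ and, if $i<n$, $(i+1,j)$.

## 4 Analysis of active separators

We use the following assumptions on a planar program.

- **FEA** The set $K$ is nonempty.
- **LOC** Every scope induces a connected subgraph with at most $s$ vertices, and every vertex lies in the scopes of at most $s$ terms. Here $s$ is a constant.
- **POS** Every term is nonnegative.
- **REG** Every term is $\kappa$-regular on $K$, for a given $\kappa\ge1$.

A feasible cascade problem satisfies all four with $s=4$. Assumption REG is not needed in this section.

We first break ties between shortest paths. Number the arcs, and give arc number $e$ the pair $(\ell,2^e)$ as its length. Pairs are added componentwise and compared lexicographically. Every cycle then has positive length, and paths with different arc sets have different lengths. Hence there is a unique shortest path $\operatorname{path}(a,b)$, whose length we denote by $\operatorname{len}(a,b)$. The first component of this length is $d(a,b)$, and the path can be computed in polynomial time.

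Fix $x\in K$ and put

$$D(w,v)=(x_w,0)+\operatorname{len}(w,v).$$

The first component is the upper bound that the value $x_w$ imposes at $v$. For fixed $v$, the pairs $D(w,v)$ are distinct. Given a nonempty set $R\subseteq W$ of *sites*, let $r(v)$ be the site that minimizes $D(\cdot,v)$. The *spoke* of $v$ is $\operatorname{path}(r(v),v)$, and its *conflict set* is

$$B(v)=\{w\in W:\ D(w,v)<D(r(v),v)\}.$$

**Lemma 2.** *The set $B(v)$ contains no site, and it contains every vertex of the spoke of $v$ except $r(v)$. The spokes are the root paths of a spanning forest of $G$ whose roots are the sites.*

*Proof.* The first claim holds by the choice of $r(v)$. Let $w\ne r(v)$ lie on the spoke of $v$. Lemma 1(a) gives $x_w+d(w,v)\le x_{r(v)}+d(r(v),v)$. The second component of $D(w,v)$ is strictly smaller than that of $D(r(v),v)$, so $w\in B(v)$. In particular, $r(v)=v$ whenever $v$ is a site.

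If $r(w)\ne r(v)$ for a vertex $w$ on the spoke of $v$, then

$$D(r(w),v)\le D(r(w),w)+\operatorname{len}(w,v)<D(r(v),w)+\operatorname{len}(w,v)=D(r(v),v),$$

which contradicts the choice of $r(v)$. The spoke of $w$ is therefore an initial segment of the spoke of $v$. This proves the last claim. ∎

The next lemma is a variant of the Voronoi separators of [19]. Its proof follows the usual bound on the treewidth of a planar graph of small radius [12].

**Lemma 3.** *There is an absolute constant $c_0\ge1$ with the following property. For every spanning forest of $G$ with $t$ rooted trees and every $C\subseteq W$, there is a union $Z$ of at most $c_0\sqrt t$ root paths such that every component of $G-Z$ contains at most $|C|/2$ vertices of $C$.*

*Proof.* We use two standard facts [11, Chapter 7]. A planar graph on $t$ vertices has treewidth $O(\sqrt t)$. Every tree decomposition of $G$ has a bag whose removal leaves at most $|C|/2$ vertices of $C$ in each component.

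By adding edges, we may assume that $G$ is a plane triangulation. Let $G^*$ be its dual, with the duals of the forest edges deleted. This graph is planar and has maximum degree at most three. It is connected, because a forest does not separate the sphere. It has $2N-4$ vertices and $3N-6-(N-t)$ edges, so edges outnumber vertices by $t-2$.

Deleting vertices of degree one and suppressing vertices of degree two preserves this difference. The process ends with a single vertex, a single loop, or a cubic planar multigraph on $2(t-2)$ vertices. The reverse operations cannot raise the treewidth above the larger of its previous value and two. Hence $G^*$ has a tree decomposition whose bags $X_\alpha$ consist of $O(\sqrt t)$ triangles each.

Let $Y_\alpha$ be the union of the root paths of all corners of the triangles in $X_\alpha$. We claim that these sets form a tree decomposition of $G$. Every edge lies on a triangle, and hence in some $Y_\alpha$.

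For a vertex $w$, let $\mathcal T_w$ be the subtree formed by $w$ and its descendants. Then $w\in Y_\alpha$ exactly when $X_\alpha$ contains a triangle with a corner in $\mathcal T_w$. A closed curve drawn closely around $\mathcal T_w$ visits exactly these triangles. The only forest edge it can cross is the edge from $w$ to its parent, and it crosses that edge once. The triangles therefore induce a connected subgraph of $G^*$, so the nodes $\alpha$ with $w\in Y_\alpha$ form a subtree. This proves the claim, and a suitable bag $Y_\alpha$ serves as $Z$. ∎

For $C\subseteq W$, let $F_C$ be the sum of the terms whose scope lies in $C$.

**Lemma 4.** *Assume FEA, LOC and POS. Let $x\in K$ and $C\subseteq W$, let $m\ge1$ be an integer, and put $\gamma=\ln(2N)/m$. There is a set $R_0$ of at most $sm$ vertices with the following property. For every set of sites $R\supseteq R_0$ and every vertex $v$, the terms of $F_C$ whose scope meets $B(v)$ have total value at most $\gamma F_C(x)$ at $x$.*

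*Proof.* We may assume that $F_C(x)>0$ and $\gamma<1$. For each $v$, order the terms of $F_C$ by the key $\min_{w\in S_\tau}D(w,v)$. Let $\mathcal A_v$ be the shortest initial segment with value at least $\gamma F_C(x)$.

Draw $m$ terms independently, each with the distribution $f_\tau(x)/F_C(x)$. The sample misses a given $\mathcal A_v$ with probability at most $e^{-\gamma m}=1/(2N)$. Some sample therefore meets every $\mathcal A_v$. Let $R_0$ be the union of its scopes.

Fix $v$ and a sampled term $\tau_0\in\mathcal A_v$. Since $S_{\tau_0}\subseteq R$, the key of $\tau_0$ is at least $D(r(v),v)$. Every term that meets $B(v)$ has a strictly smaller key. All such terms thus lie in a proper initial segment of $\mathcal A_v$, and such a segment has value less than $\gamma F_C(x)$. ∎

**Proposition 1.** *Assume FEA, LOC and POS, and put $c_1=c_0\sqrt{s+1}$. Let $x\in K$ and $C\subseteq W$, let $\Pi\subseteq W$ contain $o$, and let $m\ge|\Pi|$ be an integer. Then there are a point $x'\in K$ and at most $c_1\sqrt m$ pairs $(a_l,b_l)$ of vertices such that, with $Z=\bigcup_l\operatorname{path}(a_l,b_l)$:*

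*(a) $x'=x$ on $\Pi$;*

*(b) $x'_{b_l}-x'_{a_l}=d(a_l,b_l)$ for every $l$;*

*(c) every component of $G[C\setminus Z]$ has at most $|C|/2$ vertices;*

*(d) the terms of $F_C$ whose scope avoids $Z$ or contains some $a_l$ have, at $x'$, a total value of at least*

$$\Big(1-\frac{c_1\ln(2N)}{\sqrt m}\Big)F_C(x).$$

*If $x$ and the lengths are integral, so is $x'$.*

*Proof.* Take $R=R_0\cup\Pi$, with $R_0$ from Lemma 4, so that $|R|\le(s+1)m$. By Lemmas 2 and 3, there are at most $c_1\sqrt m$ vertices $b_l$ whose spokes satisfy (c). Put $a_l=r(b_l)$ and

$$x'_w=\max\Big\{x_w,\ \max_l\big(x_{a_l}+d(a_l,b_l)-d(w,b_l)\big)\Big\}.\tag{6}$$

By Lemma 1(b), this vector satisfies all arc inequalities. It is integral if the data are.

If $x'_w\ne x_w$, then $x_w+d(w,b_l)<x_{a_l}+d(a_l,b_l)$ for some $l$, and so $w\in B(b_l)$. Conflict sets contain no sites, so $x'=x$ on $R$. This gives (a) and $x'\in K$.

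Equation (6) at $w=b_l$ gives $x'_{b_l}-x'_{a_l}\ge d(a_l,b_l)$. Lemma 1(a) gives the reverse inequality, which proves (b).

Finally, consider a term whose scope avoids every $B(b_l)$. It has the same value at $x'$ as at $x$. By Lemma 2, its scope can meet $Z$ only in vertices $a_l$, so it is counted in (d). By Lemma 4, the remaining terms of $F_C$ have total value at most $c_1\sqrt m\,\gamma F_C(x)$ at $x$. ∎

For a cascade, statement (b) says that every release and every volume along the separator is at one of its bounds.

## 5 Solution algorithm

Fix $\varepsilon\in(0,1)$ and set

$$L=\lfloor\log_2N\rfloor+1,\qquad \mu=\Big\lceil\frac{2c_1(s^2+2)L\ln(2N)}{\varepsilon}\Big\rceil,\qquad k=\lfloor c_1\mu\rfloor,$$

$$k'=(s^2+2)k,\qquad M=\Big\lceil\frac{2\kappa k'L}{\varepsilon}\Big\rceil .$$

These choices ensure that

$$1+Lk'\le\mu^2,\qquad \frac{c_1\ln(2N)}{\mu}\le\frac{\varepsilon}{2L},\qquad\Big(1-\frac{\kappa}{M}\Big)^{k'}\ge1-\frac{\varepsilon}{2L}.\tag{7}$$

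A *pinning* $\pi$ prescribes values on a set $\Pi\ni o$. Let $K_\pi$ be the set of points of $K$ that agree with it. The following procedure is first called with $\Pi=\{o\}$ and $C=W$.

**Solve**$(\pi,C)$:

1. Enumerate all lists of at most $k$ pairs $(a_l,b_l)$, and put $Z=\bigcup_l\operatorname{path}(a_l,b_l)$. Keep a list if every component of $G[C\setminus Z]$ has at most $|C|/2$ vertices and the following polytope is nonempty:
$$K'=\{x\in K_\pi:\ x_{b_l}-x_{a_l}=d(a_l,b_l)\text{ for all }l\}.$$
2. For each list that is kept:
   - (a) Run through the vertices $a_l$ and $b_l$, and through the vertices of all scopes that contain some $a_l$. There are at most $k'$ of these. For each one, compute the range $[\alpha,\beta]$ of its coordinate over the points of $K'$ that agree with the earlier choices. Branch on the $M+1$ equally spaced values from $\alpha$ to $\beta$. Each branch ends in a pinning $\pi'$ that extends $\pi$.
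   - (b) For each such $\pi'$, compute a point $y\in K_{\pi'}$. On each component $C'$ of $G[C\setminus Z]$, overwrite $y$ by the result of **Solve**$(\pi',C')$. Record the outcome as a candidate.
3. Return a candidate with the largest value of $F_C$.

All polytopes here are given by difference constraints, so their ranges and points are found by shortest path computations.

**Theorem 1.** *Assume FEA, LOC, POS and REG. The algorithm returns a point $y\in K$ with*

$$F(y)\ge(1-\varepsilon)\sup_K F$$

*in time $(N\kappa/\varepsilon)^{O(\log^3N/\varepsilon)}$. For integer planar programs, the same guarantee is obtained without REG in time $(NU)^{O(\log^3N/\varepsilon)}$. In particular, this applies to every feasible cascade problem, with $N=(n+1)(T+1)$.*

*Proof.* The size of $C$ halves in each recursive call, so the depth is at most $L$. By (7), every pinning has at most $\mu^2$ vertices. Proposition 1 with $m=\mu^2$ therefore shows that Step 1 keeps at least one list whenever $K_\pi\ne\emptyset$.

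*Feasibility.* We maintain the invariant that $K_\pi\ne\emptyset$, and that each neighbour of $C$ outside $C$ has the same value at all points of $K_\pi$. It holds in the first call.

Step 2(a) only chooses attainable values, so $K_{\pi'}\ne\emptyset$. All $a_l$ and $b_l$ are pinned, so $K_{\pi'}\subseteq K'$. By Lemma 1(a), every vertex of $Z$ has a constant value on $K_{\pi'}$. A neighbour of a component $C'$ outside $C'$ lies in $Z$ or outside $C$. The invariant thus holds in the recursive calls.

It follows that the overwriting in Step 2(b) preserves all arc inequalities and all pinned values. Every candidate lies in $K_{\pi'}\subseteq K_\pi$.

*Value.* We show by induction on $h$ that, if $|C|<2^h$, the returned point $y$ satisfies

$$F_C(y)\ge(1-\varepsilon/L)^hF_C(x)\qquad\text{for all }x\in K_\pi.\tag{8}$$

For $h=0$ the set $C$ is empty and there is nothing to prove. Otherwise, apply Proposition 1 to $x$ with $m=\mu^2$. Step 1 keeps the resulting list, and $x'\in K'$.

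We follow Step 2(a) with a point $x''$ that starts at $x'$. Suppose that the next vertex $w$ has range $[\alpha,\beta]$ over the current polytope $K''\ni x''$. The points $(1-1/M)x''+z/M$ with $z\in K''$ lie in $K''$. Their $w$-coordinates fill a closed subinterval of $[\alpha,\beta]$ of length $(\beta-\alpha)/M$, which contains a branching value. Replace $x''$ by such a point, and follow that branch. By REG, each term retains a fraction $1-\kappa/M$ of its value. By (7), we end with a pinning $\pi'$ and a point $x''\in K_{\pi'}$ such that

$$f_\tau(x'')\ge\Big(1-\frac{\varepsilon}{2L}\Big)f_\tau(x')\qquad\text{for all }\tau.$$

Let $y'$ be the candidate of this branch. A term whose scope contains some $a_l$ is completely pinned, so it has the same value at $y'$ as at $x''$. A term of $F_C$ whose scope avoids $Z$ belongs to exactly one $F_{C'}$, because its scope is connected. By induction, $F_{C'}(y')\ge(1-\varepsilon/L)^{h-1}F_{C'}(x'')$. All other terms are nonnegative. Proposition 1(d) and (7) now give

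$$F_C(y)\ge F_C(y')\ge\Big(1-\frac\varepsilon L\Big)^{h-1}\Big(1-\frac{\varepsilon}{2L}\Big)^2F_C(x),$$

which implies (8). The guarantee follows by taking $h=L$.

*Time.* A call makes at most $(N^2+1)^k(M+1)^{k'}N$ recursive calls. Here $k'=O(\log^2N/\varepsilon)$ and $M=O(\kappa\log^3N/\varepsilon^2)$, and the depth is at most $L$. Each pinned value multiplies the common denominator of the data by at most $M$, so the numbers grow by $O(Lk'\log M)$ bits in total. This gives the stated bound.

*The integer case.* In Step 2(a), branch on all integers in $[\alpha,\beta]$. There are at most $2NU+1$ of them. Shortest path computations then produce integral points. Since $x'$ is integral, we can take $x''=x'$, and REG is not used. ∎

**Remark 1.** The integer case covers cascades with integral data and integral releases whose revenues are arbitrary nonnegative tables. A table may encode, for example, the best combination of units for each release and head, with water spilled when it would fall in a forbidden zone.

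**Remark 2.** Theorem 1 also applies to flows in any connected planar network with supplies, demands, finite lower and upper capacities, and a nonnegative profit function on each arc. The profits must be $\kappa$-regular unless the data and flows are integral. Indeed, after one feasible flow is subtracted, the flow on an arc is the difference of two face potentials [16]. Bridges carry a fixed flow and can be ignored. Expanding each dual vertex into a path of zero-length edges, with one vertex per incident arc, gives LOC with $s=2$.

## 6 Polynomial time under an operating margin

For a cascade problem, consider the following additional assumption.

- **MAR** We are given numbers $\sigma\in(0,1]$, $q>0$ and $v_1,\dots,v_n\ge q/N$, and a feasible schedule $z$. In this schedule, the distance of every $Q_{i,j}$ from each of its bounds lies in $[\sigma q,q]$, and the distance of every $V_{i,j}$ from each of its bounds lies in $[\sigma v_i,v_i]$.

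For bounds that are constant in time, a constant $\sigma$ means that the release ranges are comparable and that some schedule stays a fixed fraction of each range away from the bounds. The storage ranges need not be comparable.

The method combines Arora's randomly shifted dissection [4] with the idea of comparing two points at a scale proportional to their distance [10]. Put

$$\theta=\varepsilon/\kappa,\qquad\lambda=\theta\sigma/26.$$

**Geometry.** Scale the volumes so that $q=1$. Regard $z$ as a vector of cumulative releases, and work with the deviation $u=x-z$. Every feasible deviation satisfies $|u_{i,j}|\le T$. We may therefore tighten the volume bounds to within $2T$ of their values under $z$, and replace $v_i$ by $\min(v_i,2T)$. This preserves MAR and the feasible set.

Place vertex $(i,j)$ at the point $(v_1+\dots+v_i,\ j)$, and let $\|\cdot\|$ be the $\ell_1$ norm. Distinct vertices are at a distance between $1/N$ and $3N$.

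Let $W_0$ consist of row $0$ and column $0$. Give each arc $(a,b)$ within $W_0$ the length $\|a-b\|$, and every other arc its slack at $z$. The resulting distance $\bar d$ satisfies

$$\sigma\|a-b\|\le\bar d(a,b)\le\|a-b\|.\tag{9}$$

A deviation is feasible exactly when it vanishes on $W_0$ and $u_b-u_a\le\bar d(a,b)$ for all $a,b$.

**Cells.** Let $r_h=2^h\lambda/N$. In this section, $L$ is the least integer with $r_L\ge3N$. For a shift $\zeta\in[0,r_L)$ and a level $h\in\{0,\dots,L\}$, draw the horizontal and vertical lines with coordinates in $\zeta+r_h\mathbb Z$. They cut the plane into half-open square *cells* of side $r_h$. Each cell of level $h<L$ lies in a *parent* of level $h+1$.

Put $\delta=\varepsilon/(16(L+1))$. A vertex is *safe* if, for every $h$, it is at distance at least $\delta r_h$ from all lines of level $h$. A term is *safe* if all vertices of its scope are safe. A cell is *live* if it contains a safe vertex.

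**The discrete problem.** Each live cell $C$ of level $h$ has a variable $u_C\in r_h\mathbb Z$. Let $C_h(a)$ be the cell of level $h$ that contains $a$. For distinct safe vertices $a,b$, take the largest $h$ with $r_h\le\lambda\|a-b\|$. Then $r_h>\lambda\|a-b\|/2$, and we define the estimated difference

$$e(a,b)=u_{C_h(b)}-u_{C_h(a)}.$$

The constraints are as follows.

1. $|u_C|\le r_L$ at level $L$, and $|u_C-u_{C'}|\le5r_h$ whenever $C$ has level $h$ and $C'$ is a live child of $C$.
2. $e(a,b)\le\bar d(a,b)-20\lambda\|a-b\|$ for all distinct safe $a,b$.
3. $-\bar d(a,b)\le u_{C_0(a)}\le\bar d(b,a)$ for all safe $a$ and all $b\in W_0$.

The objective is the sum of the safe terms, evaluated with each difference $u_b-u_a$ in (5) replaced by $e(a,b)$. By constraint 2, the arguments so obtained lie in the box (3).

We use regularity in the following form. Call the distances from a point of the box to its bounds its *slacks*. Suppose that every slack of $\xi'$ is at least $1-\theta$ times the corresponding slack of $\xi$. Then $\xi'=(1-\theta)\xi+\theta\xi''$ for some $\xi''$ in the box, and hence

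$$f_{i,j}(\xi')\ge(1-\varepsilon)f_{i,j}(\xi).\tag{10}$$

**Lemma 5.** *A solution of the discrete problem with value $\Phi$ yields a feasible schedule with value at least $(1-\varepsilon)\Phi$.*

*Proof.* Put $\hat u_a=u_{C_0(a)}$ for safe $a$. Constraint 1 gives $|\hat u_a-u_{C_h(a)}|\le10r_h$, and therefore

$$|\hat u_b-\hat u_a-e(a,b)|\le20\lambda\|a-b\|.$$

By constraint 2, $\hat u_b-\hat u_a\le\bar d(a,b)$ for all safe $a,b$. By constraint 3, these inequalities persist when we adjoin the value zero on $W_0$. Lemma 1(c) extends $\hat u$ to a feasible deviation. We output $z+(1-\theta)\hat u$.

Let $\{a,b\}$ be an edge used by a safe term, and let $t$ be one of its estimated slacks. The corresponding slack of the output is at least

$$(1-\theta)\big(t-20\lambda\|a-b\|\big)+\theta\sigma\|a-b\|\ge(1-\theta)t.$$

The claim follows from (10), since unsafe terms are nonnegative. ∎

**Lemma 6.** *For every feasible deviation $u$, the discrete problem has a solution worth at least $1-\varepsilon$ times the value of the safe terms at $z+u$.*

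*Proof.* Let $u^*=(1-\theta)u$. In each live cell $C$ of level $h$, choose a safe vertex. Let $u_C$ be the value of $u^*$ there, rounded towards zero to a multiple of $r_h$. By (9), $|u_C-u^*_a|\le3r_h$ for every vertex $a\in C$. Together with $|u^*|\le T$, this gives constraint 1.

A cell of level $0$ contains at most one vertex, so $u_{C_0(a)}$ lies between $0$ and $u_a^*$. This gives constraint 3. Moreover,

$$|e(a,b)-(u^*_b-u^*_a)|\le6\lambda\|a-b\|,\qquad u^*_b-u^*_a\le\bar d(a,b)-\theta\sigma\|a-b\|.$$

Since $\theta\sigma=26\lambda$, constraint 2 follows.

Finally, a slack $t$ of $z+u$ on an edge $\{a,b\}$ of a safe term becomes an estimated slack of at least $(1-\theta)t+(\theta\sigma-6\lambda)\|a-b\|\ge(1-\theta)t$. Now apply (10). ∎

**Lemma 7.** *The discrete problem can be solved in time $2^{O(L/(\lambda^2\varepsilon))}$.*

*Proof.* Put $\Lambda=2/\lambda$. The *halo* of a cell of side $r$ is the set of points within distance $\Lambda r$ of it. This set is convex. For a live cell $D$, let $\mathcal B(D)$ be the set of live cells whose halo meets the boundary of $D$.

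Arrange the live cells in a tree by the parent relation, with an extra root above the at most four live cells of level $L$. The bag of $D$ is the union of $\mathcal B(D)$ and the sets $\mathcal B(D')$ of its live children. The bag of the root is the union of the sets $\mathcal B(D')$ of its children. We check that this is a tree decomposition of the discrete problem.

For each constraint or term, some safe vertex $a$ lies in the halos of all cells involved. For constraint 2 this holds because $\|a-b\|<\Lambda r_h$. For the term $f_{i,j}$ it holds with $a=(i,j)$, for the same reason. For constraints 1 and 3 it is clear. Every halo is larger than $C_0(a)$, so all these cells belong to $\mathcal B(C_0(a))$.

Next, let $C\in\mathcal B(D)$. Let $D^*$ be the smallest cell whose interior contains the halo of $C$, or the root if there is none. Then $D^*$ is a proper ancestor of $D$, and the halo meets the boundary of every cell strictly between them. So $C$ lies in every bag on the path from $D$ to $D^*$. As $D^*$ depends only on $C$, the bags that contain $C$ form a subtree.

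It remains to count assignments. Let $D$ have side $R$. A cell of side $r$ in $\mathcal B(D)$ contains a safe vertex within distance $(\Lambda+2)r$ of the boundary of $D$. Hence $r\ge\delta R/(\Lambda+2)$. For each such $r$, the set $\mathcal B(D)$ contains $O(\Lambda^2+\Lambda R/r)$ cells. Summing over the levels gives

$$|\mathcal B(D)|=O(\Lambda^2L+\Lambda^2/\delta)=O(\Lambda^2L/\varepsilon).$$

Every bag is closed under taking parent cells. Constraint 1 leaves three values for a cell of level $L$, and 21 for any other cell once its parent is assigned. A bag therefore has $2^{O(\Lambda^2L/\varepsilon)}$ assignments that satisfy constraint 1. Dynamic programming over these assignments solves the problem. ∎

**Theorem 2.** *Assume MAR. A feasible schedule worth at least $1-\varepsilon$ times the global optimum can be computed deterministically in time*

$$\big(N\kappa/(\sigma\varepsilon)\big)^{O(\kappa^2/(\sigma^2\varepsilon^3))}.$$

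*Proof.* Fix any feasible schedule, and choose $\zeta$ uniformly at random. A vertex is unsafe with probability at most $4\delta(L+1)=\varepsilon/4$, so a term is unsafe with probability at most $\varepsilon$. On average, the safe terms thus carry at least a fraction $1-\varepsilon$ of the value of the schedule.

The set of safe vertices changes at only $O(N2^L)$ values of $\zeta$. Try one shift from each interval between them, solve the discrete problem, and keep the best output. Lemmas 5 and 6 give the factor $(1-\varepsilon)^3$. Lemma 7 and $2^L\le6N^2/\lambda$ give the running time. Finally, replace $\varepsilon$ by $\varepsilon/3$. ∎

## 7 Hard examples

The examples in this section use the simplest form of Equation (1). All plants have the same constant efficiency, with $g\rho\eta=1$, and all prices are $0$ or $1$. All reservoirs are prismatic, with unit area and nominal volume $h$. The nominal level drops by $h$ across every plant.

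Let $w_a$ be the deviation of reservoir $a$ from its nominal volume. It starts at zero, and its bounds are $[-h/3,h/3]$ unless we narrow them. A plant that releases $Q$ from $a$ into $b$ generates $Q(h+w_a-w_b)$. Heads are therefore positive, and $\kappa=2$.

We consider cascades, and cascades with one *side reservoir* that releases into a reservoir of the main stream. In the second case, the mass balance at the confluence includes both incoming releases.

We think of some reservoirs as holding *parcels* of water, of amount $w_a\in[0,h/3]$. The other reservoirs are *vacant* and have $w_a=0$. The construction fixes the positions of the parcels, and the schedule chooses their amounts. An instance is a sequence of the following operations. Prices and inflows are zero and plants are closed, except where stated.

- **Add $c$.** In one time step, a vacant reservoir receives the inflow $c$.
- **Remove $c$.** In one time step, the plant at $a$ and all plants below it release exactly $c$, and the bounds require $w_a=0$. This forces the parcel in $a$ to have had amount $c$, and leaves all others unchanged.
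- **Exchange.** Let $a$ release into $b$. In one time step, every headwater reservoir receives the inflow $h$. Every plant must pass exactly the resulting natural flow, except that the plant at $a$ may deviate from it by up to $h$. Only $w_a$ and $w_b$ change. They may take any new values with the same sum in two intervals of our choice. An exchange can thus move, split or merge parcels, both upstream and downstream.
- **Score.** Let $a$ hold a parcel $\xi$, and let the reservoir $b$ below it be vacant. In one time step with price 1, the plant at $a$ may release any $Q\in[0,h/3]$. An exchange that requires $w_b=0$ then restores the previous state.

A score earns $Q(h+\xi-2Q)$. The maximum is attained at the admissible release $Q=(h+\xi)/4$ and equals

$$(h+\xi)^2/8.\tag{11}$$

The choice of $Q$ has no effect on other operations. The optimal value of an instance is therefore the maximum, over all admissible histories of the parcels, of the sum of (11) over all scores.

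With a number of reservoirs linear in the number of parcels, polynomially many exchanges shift the parcels to any positions that respect their order. We can thus make consecutive parcels adjacent, or make room beside a parcel, whenever needed.

**Lemma 8.** *Let a parcel have amount $\xi\in[0,c]$, where $c\le h/3$. There is a sequence of operations, called a* test*, that leaves the row of amounts unchanged and whose best possible earnings are*

$$\frac{h^2+(h+c)^2}{8}-\frac{\xi(c-\xi)}4.$$

*Proof.* Add a parcel $c$ directly below $\xi$. Split it into two parts in $[0,c]$, so that the row reads $\xi,\ c-\chi,\ \chi$. Score both parts. Then merge $\xi$ with $c-\chi$ and remove $c$. This forces $\chi=\xi$, and $\chi$ takes the place of the original parcel. Equation (11) gives the earnings. ∎

We say that the test *passes* if $\xi\in\{0,c\}$. These are the amounts with the largest earnings.

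**Theorem 3.** *In the model of this section:*

*(a) The cascade problem is strongly NP-hard. Unless P = NP, it has no approximation scheme that is polynomial in the input length and in $1/\varepsilon$.*

*(b) For a cascade with one side reservoir, there is a constant $\varepsilon_0>0$ such that it is NP-hard to approximate the optimum within a factor $1-\varepsilon_0$.*

*Proof.* (a) The problem 3-Partition asks whether positive integers $c_1,\dots,c_{3m}$ with sum $mB$ can be split into triples of sum $B$. It is strongly NP-hard even when the integers are distinct [15]. After adding a common constant to them and adjusting $B$, we may assume that only triples can have sum $B$. Put $h=3mB$.

Two consecutive parcels bounded by different numbers $c$ and $c'$ are *swapped* as follows. Perform an exchange that interchanges the intervals $[0,c]$ and $[0,c']$, and test both parcels. Suppose that the amounts were in $\{0,c\}$ and $\{0,c'\}$ and that both tests pass. Since the sums $0,c,c',c+c'$ are distinct, the two amounts have changed places. Crossing flows by means of distinct capacities is an idea used by Garg and Tamassia [13].

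Add the parcels $c_1,\dots,c_{3m}$ in downstream order, and then run $m$ rounds. A round begins with a *collector* parcel of amount zero at the downstream end. For $l=1,\dots,3m$ in turn:

1. Split parcel $l$ into two parts in $[0,c_l]$, and test both. The upstream part remains parcel $l$.
2. Swap the downstream part past the parcels $l+1,\dots,3m$, and merge it into the collector.

The round ends by removing $B$ from the collector.

The instance is feasible, since we can send $c_l/m$ from every parcel in every round. Its size and all its numbers are polynomial in $m$ and $B$.

If all tests pass, then each $c_l$ reaches a collector whole or not at all, and it does so at most once. Every collector receives $B$, so we obtain a partition. Conversely, a partition gives a history in which all tests pass. Hence a partition exists exactly when the optimum equals the sum of the largest earnings of all tests. This proves strong NP-hardness.

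The sum of (11) over all scores is a convex function on $K$. Its maximum is attained at a vertex, which is integral because $K$ is given by difference constraints with integral data. The optimum is thus a polynomially bounded multiple of $1/8$. A scheme polynomial in $1/\varepsilon$ would determine it exactly.

(b) Attach the side reservoir to the middle of a sufficiently long main stream. Parcels can now be reordered by exchanges alone. Shift the row until a chosen parcel is at the confluence, move that parcel into the side reservoir, shift the others, and bring it back at any desired place in the row.

We reduce from Max-Cut in cubic graphs, whose optimum is NP-hard to approximate within some constant factor [3]. Take a cubic graph with $\nu$ vertices and maximum cut $\operatorname{mc}$, and put $h=9$. For each edge, add a parcel of amount 1 and split it into two parts in $[0,1]$, one for each endpoint. Reorder the parts, merge the three parts of each vertex $v$ into a parcel $\xi_v\in[0,3]$, and score every $\xi_v$. Since $\sum_v\xi_v=3\nu/2$, the earnings are

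$$\frac18\sum_v(9+\xi_v)^2=\frac{221\,\nu}{16}+\frac18\sum_v(\xi_v-1)(\xi_v-2).$$

By convexity, the maximum is attained when each edge gives its whole unit to one endpoint, that is, at an orientation of the graph. Then $(\xi_v-1)(\xi_v-2)$ equals 2 at sources and sinks, and 0 at the remaining vertices, which we call *mixed*.

The least number of mixed vertices equals the least number of uncut edges, which is $3\nu/2-\operatorname{mc}$. Indeed, given a cut, orient the cut edges from one side to the other and the rest arbitrarily. Each uncut edge then makes at most one vertex mixed. Conversely, given an orientation, put the sources on one side and the sinks on the other, which cuts all edges among them. Then place the mixed vertices one at a time, each on a side that holds at most one of its neighbours. Each creates at most one uncut edge.

The optimum is therefore $(219\nu+4\operatorname{mc})/16$. Since $3\nu/4\le\operatorname{mc}\le3\nu/2$, approximating it within a factor $1-\varepsilon$ determines $\operatorname{mc}$ within a factor $1-75\varepsilon$. ∎

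**Remark 3.** By (b), Theorem 1 cannot be extended to even one side reservoir unless every problem in NP can be solved in quasi-polynomial time. By (a), no continuation method that runs in polynomial time can always reach the global optimum of a cascade, whatever deformation it uses, unless P = NP. Both constructions rely on time-varying bounds and do not satisfy MAR.

## 8 Conclusions

For reservoirs in series, head dependence does not force exponential effort on a method that seeks a nearly optimal schedule. At a small loss, every schedule can be made active along a balanced separator that has a short description. This gives a deterministic quasi-polynomial approximation scheme with exact feasibility, for all cascades and for nonconvex planar flows with nonnegative profits. An operating margin and comparable release ranges reduce the time to polynomial. The hard examples mark two limits: the exact optimum is strongly NP-hard to find, and a single tributary reservoir makes even a fixed accuracy NP-hard.

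The exponents are large, and we do not propose the algorithms as replacements for continuation in daily operation. Whether polynomial time can be reached without assumption MAR remains open.
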